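# Treatment Effects in Panels with General Intervention Patterns: A Short Proof of the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a panel of outcomes is the sum of a low-rank matrix, noise, and treatment effects placed on a general set of entries. Farias, Li and Peng (2021) showed that a de-biased nuclear-norm estimator recovers the average effect on the treated entries at the optimal rate. Their proof tracks gradient descent on an auxiliary non-convex problem. We give a short direct proof, which uses one variational inequality for singular vectors and the sign of a scalar derivative at two points. The resulting guarantee holds for weaker signals and does not involve the condition number. The same approach gives the estimator's linear expansion under independent noise, without leave-one-out sequences.

## 1. Introduction

Interventions recorded in panel data rarely follow a tidy design. A hospital network, for instance, may add staff to a ward after a bad month and withdraw them when outcomes improve. The treated ward-months then form an irregular set that depends on past outcomes, and the network would still like to know what the extra staff achieved on average.

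Farias, Li and Peng (2021), henceforth FLP, gave an estimator for this quantity and proved that it is rate optimal. The estimator takes two lines to define, but its analysis is long. This paper gives a short one.

### 1.1 An (Informal) Problem Statement

We observe a binary matrix $Z$ and the outcomes $O=M^*+\tau^*Z+\hat E$, where $M^*$ has low rank and $\hat E$ collects noise and heterogeneity in the effects. The estimator fits $(M^*,\tau^*)$ by least squares with a nuclear-norm penalty, and then removes the bias caused by the penalty.

The difficulty is to show that the fitted matrix has exactly the rank of $M^*$ and nearly the same singular vectors. FLP pass to a factorized non-convex objective and run a hypothetical gradient descent from the truth. They control the alignment and balance of the iterates by induction, and convert the resulting critical point into a solution of the convex program.

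### 1.2 Our Contributions

Our starting point is that, once $\tau$ is fixed, the best $M$ can be read off the singular value decomposition (SVD) of $O-\tau Z$. It therefore suffices to locate one real number.

- *A short proof of the optimal rate.* Theorem 1 implies FLP's main guarantee, their Theorem 1. Section 4 contains the whole proof and uses only textbook matrix inequalities.
- *A short proof of the linear expansion.* Theorem 2 gives the expansion in FLP's Theorem 2, with remainder $O(\log^7(n)/n)$ in place of $O(\log^8(n)/n)$.
- *Two clarifications.* FLP's text and proof use penalties that differ by a factor $\sqrt r$. We treat both, and show that the guarantee can fail for the smaller one when the rank $r$ grows (Proposition 1). We also note that passing from the expansion to normality needs a condition such as Lindeberg's.

### 1.3 Related Literature

Synthetic control (Abadie et al. 2010), matrix completion (Athey et al. 2021) and regression with interactive fixed effects (Bai 2009, Moon and Weidner 2018) all exploit low-rank structure in panels. FLP's guarantee is distinctive in allowing general deterministic patterns, including sparse ones. Their proof adapts the non-convex analysis of Chen et al. (2020), and Levi et al. (2024) build on it to handle several treatments. We know of no earlier proof by another route.

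Our tools have precedents. Eliminating $M$ by singular value thresholding (Cai et al. 2010) is the starting point of Moon and Weidner (2018, Lemma 1), the work closest to ours in method, whose rates concern dense regressors. Our Lemma 1 adapts the curvature argument of Vu and Lei (2013, Lemma 4.2 and Corollary 4.1) to singular vectors, and combines it with the nuclear-norm subgradient inequality familiar from Candès and Recht (2009). Its first conclusion is a polar-factor bound of the kind proved by Li (1995).

Assumption 1(b) below plays the role of the rank-consistency condition of Bach (2008), as it does in FLP's dual certificate. The preliminary bounds in Section 4.1 and the error identity (17) appear in FLP, and we re-derive them. Section 5 uses the singular vector equation in a way that is classical in factor analysis (Bai 2003).

## 2. Model and Algorithm

Let $M^*\in\mathbb R^{n\times n}$ have rank $r$ and compact SVD $U^*\Sigma^*V^{*\top}$. Write $\sigma_{\max}$ and $\sigma_{\min}$ for its largest and smallest non-zero singular values, and $\kappa=\sigma_{\max}/\sigma_{\min}$. We observe a non-zero $Z\in\{0,1\}^{n\times n}$ and
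$$O=M^*+E+\mathcal T\circ Z,$$
where $E$ is noise, $\mathcal T$ holds the treatment effects, and $\circ$ is the entrywise product. The target is $\tau^*=\langle\mathcal T,Z\rangle/\|Z\|_F^2$. Setting $\delta=\mathcal T\circ Z-\tau^*Z$ and $\hat E=E+\delta$, we have
$$O=M^*+\tau^*Z+\hat E,\qquad \langle\delta,Z\rangle=0.$$
The projection onto the orthogonal complement of the tangent space of $M^*$, which FLP denote by $P_{T^{*\perp}}$, is
$$\Pi^*A=(I-U^*U^{*\top})A(I-V^*V^{*\top}).$$

We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ for the operator, Frobenius, nuclear and largest-entry norms, and $\sigma_i(\cdot)$ for singular values. Throughout, $n\ge3$, $L=\log n$, and $\lesssim$ hides constant factors.

### 2.1 The De-biased Convex Estimator

Given $\lambda>0$, take any
$$(\hat M,\hat\tau)\in\operatorname*{argmin}_{M,\tau}\ g(M,\tau),\qquad g(M,\tau)=\tfrac12\|O-M-\tau Z\|_F^2+\lambda\|M\|_*.\tag{1}$$
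Let $\hat U\hat\Sigma\hat V^\top$ be the compact SVD of $\hat M$, and define $\hat\Pi$ from $\hat U,\hat V$ in the same way as $\Pi^*$. FLP's estimator is
$$\tau^d=\hat\tau-\lambda\,\frac{\langle Z,\hat U\hat V^\top\rangle}{\|\hat\Pi Z\|_F^2}.\tag{2}$$

## 3. Theoretical Guarantees

### 3.1 Assumptions

Both assumptions are those of FLP.

**Assumption 1 (Identification).** For some constants $C_{r_1},C_{r_2}>0$:

(a) $\|ZV^*\|_F^2+\|Z^\top U^*\|_F^2\le(1-C_{r_1}/L)\,\|Z\|_F^2$;

(b) $|\langle Z,U^*V^{*\top}\rangle|\,\|\Pi^*Z\|\le(1-C_{r_2}/L)\,\|\Pi^*Z\|_F^2$.

**Assumption 2 (Bounded Noise).** For a noise level $\sigma>0$ and a constant $C_e$, both $\|E\|$ and $|\langle E,Z\rangle|/\|Z\|_F$ are at most $C_e\sigma\sqrt n$.

### 3.2 A Rate-Optimal Deterministic Guarantee

**Theorem 1 (Optimal Error Rate).** *Let Assumptions 1 and 2 hold, and let $\|\delta\|\le C_\delta\sigma\sqrt n$. For a sufficiently large constant $C_\lambda$, take either*

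*(i) $\lambda=C_\lambda\sigma\sqrt{nr}\,L^{1.5}$; or*

*(ii) $\lambda=C_\lambda\sigma\sqrt n\,L^{1.5}$, provided that $|\langle\Pi^*\hat E,Z\rangle|\lesssim\sigma\sqrt n\,\|Z\|_F$, which is automatic when $r=O(1)$.*

*There are constants $c,C>0$ such that, if*
$$\frac{\sigma\sqrt n}{\sigma_{\min}}\le\frac{c}{r^{1.5}L^4},\tag{3}$$
*then every minimizer in (1) has $\operatorname{rank}(\hat M)=r$ and*
$$|\tau^d-\tau^*|\le C\left(\frac{\sigma^2n\,r^{1.5}L^{4.5}}{\sigma_{\min}\|Z\|_F}+L\,\frac{|\langle\Pi^*\hat E,Z\rangle|}{\|Z\|_F^2}\right).\tag{4}$$
*The threshold for $C_\lambda$, and the constants $1/c$ and $C$, are polynomially bounded in the constants of the hypotheses and their reciprocals.*

For comparison, FLP assume
$$\frac{\sigma\sqrt n}{\sigma_{\min}}\le\frac{C_1}{\kappa^2r^2L^5}\tag{5}$$
and conclude that
$$|\tau^d-\tau^*|\le CL^{1.5}\max\left\{\frac{\sigma}{\|Z\|_F}\left(\frac{\sigma n\kappa^2r^{1.5}L^4}{\sigma_{\min}}+1\right),\ \frac{|\langle\Pi^*\hat E,Z\rangle|}{\|Z\|_F^2}\right\}.\tag{6}$$
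Their result is for sufficiently large $n$ (see their Lemma 3). Condition (5) implies (3) once $L\ge C_1/c$, and (4) implies (6).

Penalty (i), with a large constant, is the one FLP use in the appendix that proves their theorem. Their main text writes the penalty without the factor $\sqrt r$, as in (ii). The two have the same order for bounded rank. For growing rank, the proviso in (ii) cannot be dropped, as the next result shows. Its proof is in Appendix A.

**Proposition 1.** *Let $\lambda=\Theta(\sigma\sqrt n\,L^{1.5})$. There is a sequence of instances with $\delta=0$ that satisfies Assumptions 1 and 2 and condition (5), along which $|\tau^d-\tau^*|=1$ while the right side of (6) tends to zero.*

### 3.3 Asymptotic Normality

As in FLP's second theorem, we now take $Z$ to be fixed and absorb independent fluctuations of the effects around $\tau^*$ into $\hat E$.

**Theorem 2 (Linear Expansion).** *Let Assumption 1 hold and let $O=M^*+\tau^*Z+\hat E$, where $\hat E$ has independent mean-zero entries with sub-Gaussian norm $O(\sigma)$. Suppose that $\sigma,\kappa,r=O(1)$, that $\sigma_{\min}=\Omega(n)$, and that every row of $U^*$ and $V^*$ has norm $O(\sqrt{r/n})$. Take $\lambda=\Theta(\sigma\sqrt n\,L^{1.5})$. Then, with probability $1-O(n^{-3})$,*
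$$\tau^d-\tau^*=\frac{\langle\hat E,\Pi^*Z\rangle}{\|\Pi^*Z\|_F^2}+O\!\left(\frac{L^7}{n}\right).\tag{7}$$

Let $V_\tau$ be the variance of the first term on the right. Under FLP's condition $V_\tau^{1/2}=\Omega(L^9/n)$, the ratio $(\tau^d-\tau^*)/V_\tau^{1/2}$ differs by $o_P(1)$ from a standardized sum of independent variables. It therefore tends to $\mathcal N(0,1)$ exactly when that sum does, for example under Lindeberg's condition.

Some such condition is implicit in FLP's appeal to the Berry–Esseen inequality, and is needed. With one treated entry and random-sign noise, the limit is a random sign.

## 4. Proof of Theorem 1

Dividing $Z$ by $\|Z\|_F$ multiplies $\tau^*$, $\hat\tau$ and $\tau^d$ by $\|Z\|_F$. This section does not use that $Z$ is binary, so **we assume from now on that $\|Z\|_F=1$**. Put
$$G^*=U^*V^{*\top},\quad Z_\perp=\Pi^*Z,\quad a=\|Z_\perp\|_F,\quad b=C_{r_2}/L,\quad \gamma=\langle Z,G^*\rangle,\quad \xi=\langle Z_\perp,\hat E\rangle.$$

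There are four steps, one per subsection:

1. Restate the hypotheses in this notation.
2. Compare the leading singular vectors of $O-\tau Z$ with those of $M^*$.
3. Trap $\hat\tau$ in an interval on which exactly $r$ singular values exceed $\lambda$.
4. Read off the error from the first-order condition in $\tau$.

We use the standard inequalities
$$|\langle A,B\rangle|\le\|A\|\|B\|_*,\qquad \|AB\|_*\le\|A\|_F\|B\|_F,\qquad \|A\|_*\le\sqrt{\operatorname{rank}A}\,\|A\|_F,$$
and Weyl's inequality $|\sigma_i(A+B)-\sigma_i(A)|\le\|B\|$. We also use Ky Fan's maximum principle: among $U,V\in\mathbb R^{n\times r}$ with orthonormal columns, $\langle UV^\top,Y\rangle$ is maximized by $r$ leading pairs of singular vectors of $Y$.

### 4.1 Properties of $Z$ and $\hat E$

Expanding the projection gives
$$a^2=1-\|ZV^*\|_F^2-\|Z^\top U^*\|_F^2+\|U^{*\top}ZV^*\|_F^2.$$
Since $\gamma=\operatorname{tr}(U^{*\top}ZV^*)$, Assumption 1(a) yields $a^2\ge C_{r_1}/L+\gamma^2/r$. Together with Assumption 1(b), this gives $a,b\in(0,1]$ and
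$$a^2\ge C_{r_1}/L,\qquad |\gamma|\le\sqrt r\,a,\qquad |\gamma|\,\|Z_\perp\|\le(1-b)a^2.\tag{8}$$

Next, $\|\hat E\|\lesssim\sigma\sqrt n$. The matrix $Z-Z_\perp$ has rank at most $2r$ and Frobenius norm at most $1$, and $\langle Z,\delta\rangle=0$. Hence
$$|\xi|\le|\langle Z,E\rangle|+\sqrt{2r}\,\|\hat E\|\lesssim\sigma\sqrt{nr}.$$
We also have $ab\gtrsim L^{-1.5}$ and $a^3b\gtrsim L^{-2.5}$. In both cases (i) and (ii), taking $C_\lambda$ large and then $c$ small therefore ensures that
$$\|\hat E\|\le\frac{b\lambda}4,\qquad |\xi|\le\frac{ab\lambda}4,\qquad 200\,r\lambda\le a^3b\,\sigma_{\min}.\tag{9}$$
Until the final substitution of rates, we use only (8) and (9).

### 4.2 The Main Lemma

For $t\in\mathbb R$, let
$$Y_t=O-(\tau^*+t)Z=M^*+\hat E-tZ.$$
Let $U_tS_tV_t^\top$ consist of the $r$ leading terms of an SVD of $Y_t$, and define $\Pi_t$ from $U_t,V_t$ as before. Then $Y_t=U_tS_tV_t^\top+\Pi_tY_t$. Put
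$$G_t=U_tV_t^\top,\qquad Z_t=\Pi_tZ,\qquad h_t=|t|+\sqrt{2r}\,\|\hat E\|,\qquad \varepsilon_t=2h_t/\sigma_{\min}.$$

**Lemma 1 (The Main Lemma).** *For every $t$,*
$$\|G_t-G^*\|_F\le\varepsilon_t,\qquad \|\Pi_tM^*\|_*\le h_t\varepsilon_t,\qquad \|Z_t-Z_\perp\|_*\le4\varepsilon_t.$$

*Proof.* We claim that
$$\frac{\sigma_{\min}}2\|G_t-G^*\|_F^2\ \le\ \langle G^*-G_t,M^*\rangle\ \le\ \langle G_t-G^*,\hat E-tZ\rangle\ \le\ h_t\|G_t-G^*\|_F.\tag{10}$$
For the first inequality, write $M^*=\sum_i\sigma_iu_iv_i^\top$. Then $\langle G^*-G_t,M^*\rangle=\sum_i\sigma_i(1-u_i^\top G_tv_i)$, where the terms in parentheses are non-negative and sum to $r-\langle G_t,G^*\rangle=\frac12\|G_t-G^*\|_F^2$. The second inequality is Ky Fan's principle, $\langle G^*,Y_t\rangle\le\langle G_t,Y_t\rangle$. The third holds because $G_t-G^*$ has rank at most $2r$.

The chain (10) proves the first bound. It also shows that $\langle G^*-G_t,M^*\rangle\le h_t\varepsilon_t$.

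For the second bound, let $U'S'V'^\top$ be the compact SVD of $\Pi_tM^*$, and put $W=U'V'^\top$. The columns of $U'$ and $V'$ are orthogonal to those of $U_t$ and $V_t$ respectively, so $\|G_t+W\|\le1$. Thus
$$\langle G_t,M^*\rangle+\|\Pi_tM^*\|_*=\langle G_t+W,M^*\rangle\le\|M^*\|_*=\langle G^*,M^*\rangle,$$
which gives $\|\Pi_tM^*\|_*\le h_t\varepsilon_t$.

Finally, the differences of projectors $D_t=G_tG_t^\top-G^*G^{*\top}$ and $D_t'=G_t^\top G_t-G^{*\top}G^*$ have Frobenius norm at most $2\varepsilon_t$. For any matrix $A$,
$$\Pi^*A-\Pi_tA=D_tA(I-V_tV_t^\top)+(I-U^*U^{*\top})AD_t'.\tag{11}$$
With $A=Z$, each term on the right has nuclear norm at most $2\varepsilon_t$. ∎

### 4.3 Applying the Main Lemma

Define
$$R=\frac{\lambda|\gamma|}{a^2}+\frac{b\lambda}{2a},\qquad h=\frac{2\sqrt r\,\lambda}{a},\qquad \varepsilon=\frac{2h}{\sigma_{\min}}.$$
For $|t|\le R$, (8) and (9) give $h_t\le(1+\frac12+\frac{\sqrt2}4)\sqrt r\,\lambda/a\le h$, and so $\varepsilon_t\le\varepsilon$. Clearly $\lambda\le h$. The last condition in (9) gives, in turn,
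$$h\varepsilon\le\frac{ab\lambda}{25},\qquad \varepsilon\le\frac{a^2}{50},\qquad \sigma_{\min}\ge100h.\tag{12}$$

**Lemma 2.** *For any minimizer in (1), the error $\hat t=\hat\tau-\tau^*$ satisfies $|\hat t|\le R$. Moreover, $\hat M$ has rank $r$ and $\hat U\hat V^\top=G_{\hat t}$, so that $\hat\Pi=\Pi_{\hat t}$.*

*Proof.* Let $|t|\le R$.

*Exactly $r$ singular values of $Y_t$ exceed $\lambda$.* By Lemma 1, (8) and $\|Z_\perp\|\le a$,
$$|t|\,\|Z_t\|\le R\|Z_\perp\|+4h\varepsilon\le(1-b/2)\lambda+4h\varepsilon\le\lambda.\tag{13}$$
It follows that
$$\sigma_{r+1}(Y_t)=\|\Pi_tY_t\|\le\|\Pi_tM^*\|+\|\hat E\|+|t|\,\|Z_t\|\le(1-b/4)\lambda+5h\varepsilon<\lambda.$$
On the other hand, Weyl's inequality gives $\sigma_r(Y_t)\ge\sigma_{\min}-h>\lambda$.

*The best $M$ for a given $t$.* The matrix $M_t=U_t(S_t-\lambda I)V_t^\top$ thus has rank $r$. Its residual $Y_t-M_t=\lambda G_t+\Pi_tY_t$ has operator norm $\lambda$ and inner product $\lambda\|M_t\|_*$ with $M_t$. So the residual is a subgradient of $\lambda\|\cdot\|_*$ at $M_t$.

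The partial derivative of $g$ in $\tau$ at $(M_t,\tau^*+t)$ is
$$\psi(t)=-\langle Z,Y_t-M_t\rangle=t\|Z_t\|_F^2-\lambda\langle Z,G_t\rangle-\langle Z_t,M^*+\hat E\rangle.\tag{14}$$
Hence $(0,\psi(t))$ is a subgradient of $g$ at that point:
$$g(M,\tau^*+s)\ge g(M_t,\tau^*+t)+\psi(t)(s-t)\qquad\text{for all }M,s.\tag{15}$$

*The derivative changes sign.* Since $\|Z_t\|_F^2=\langle Z_t,Z\rangle$ and $a^2=\langle Z_\perp,Z\rangle$,
$$\psi(t)-(a^2t-\lambda\gamma-\xi)=\langle Z_t-Z_\perp,\,tZ-\hat E\rangle-\lambda\langle Z,G_t-G^*\rangle-\langle Z,\Pi_tM^*\rangle.$$
Lemma 1 bounds the three terms by $4h_t\varepsilon_t$, $\lambda\varepsilon_t$ and $h_t\varepsilon_t$. By (12),
$$|\psi(t)-(a^2t-\lambda\gamma-\xi)|\le6h\varepsilon_t<ab\lambda/4.\tag{16}$$
Since $a^2R-\lambda|\gamma|-|\xi|\ge ab\lambda/4$, we obtain $\psi(-R)<0<\psi(R)$.

Now (15) with $t=\pm R$ rules out any minimizer with $|\hat t|>R$. With $s=t=\hat t$, it shows that $M_{\hat t}$ minimizes the strictly convex function $g(\cdot,\hat\tau)$. Hence $\hat M=M_{\hat t}$. ∎

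### 4.4 Putting it All Together

Optimality in $\tau$ says that $\psi(\hat t)=0$. Write $\hat Z=\hat\Pi Z=Z_{\hat t}$. By Lemma 1 and (12), $\|\hat Z\|_F^2\ge(a-4\varepsilon)^2\ge a^2/2$. Comparing (14) with (2) therefore gives
$$\tau^d-\tau^*=\frac{\langle\hat Z,\hat E\rangle+\langle\hat Z,M^*\rangle}{\|\hat Z\|_F^2}.\tag{17}$$
Lemma 1 bounds both terms in the numerator, with the help of (9) for the first and (13) for the second:
$$|\langle\hat Z,\hat E\rangle|\le|\xi|+4\varepsilon\|\hat E\|\le|\xi|+\lambda\varepsilon,$$
$$|\langle\hat Z,M^*\rangle|=|\langle\hat Z,\hat\Pi M^*\rangle|\le\|\hat Z\|\,h_{\hat t}\,\varepsilon\le(\lambda+\sqrt{2r}\,\|\hat E\|)\,\varepsilon.$$
Consequently
$$|\tau^d-\tau^*|\le\frac2{a^2}\Big(|\xi|+(2\lambda+\sqrt{2r}\,\|\hat E\|)\,\varepsilon\Big).$$
Substituting $a^{-2}\lesssim L$, $\ \lambda+\sqrt r\,\|\hat E\|\lesssim\sigma\sqrt{nr}\,L^{1.5}$ and $\varepsilon\lesssim\sigma\sqrt n\,rL^2/\sigma_{\min}$ yields
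$$|\tau^d-\tau^*|\lesssim L|\xi|+\frac{\sigma^2n\,r^{1.5}L^{4.5}}{\sigma_{\min}}.$$
Undoing the normalization of $Z$ gives (4). ∎

## 5. Proof of Theorem 2

We return to (17) and estimate its terms entry by entry. Keep the notation of Section 4, and write $E$ for $\hat E$. Since $\sigma=O(1)$, we may divide $O$ and $\lambda$ by $\sigma$ and assume $\sigma=1$.

Let $m$ be the number of treated entries, so that the non-zero entries of the normalized $Z$ equal $m^{-1/2}$. Then $|\langle Z,A\rangle|\le\sqrt m\,\|A\|_\infty$ for every $A$, and each row and column of $Z$ has norm at most $\min(1,\sqrt{n/m})$. We must show that
$$|\tau^d-\tau^*-\xi/a^2|\lesssim\sqrt m\,L^7/n.$$

Let $P,Q,\hat P,\hat Q$ be the projectors onto the column spaces of $U^*,V^*,\hat U,\hat V$, and let $e_j$ denote the standard basis vectors. The hypotheses are invariant under transposition, so each estimate below also holds for the transposed problem.

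### 5.1 Properties of a Random $E$

We use two standard facts about matrices with independent mean-zero entries of bounded sub-Gaussian norm (Vershynin 2018, Theorems 4.4.5 and 2.6.3). First, $\|E\|\lesssim\sqrt n$ with probability at least $1-2e^{-n}$. Second, for fixed $A$, $|\langle A,E\rangle|\lesssim\sqrt L\,\|A\|_F$ with probability at least $1-n^{-4}$.

A union bound over $O(n)$ linear forms shows that, with probability $1-O(n^{-3})$, for all $j$,
$$|\xi|\lesssim a\sqrt L,\qquad \|PEe_j\|+\|QZ^\top Ee_j\|\lesssim\sqrt L,\qquad \|QE^\top Ee_j\|\lesssim\sqrt{nL}.\tag{18}$$
To see the last bound, take a column $v$ of $V^*$ and write
$$v^\top E^\top Ee_j=v_j\|Ee_j\|^2+\sum_i\sum_{k\ne j}E_{ij}v_kE_{ik}.$$
The first term is $O(\sqrt n)$. Conditionally on column $j$, the second is a linear form in the other columns, with coefficient norm at most $\|Ee_j\|\lesssim\sqrt n$.

We work on this event. Condition (9) then holds for large $n$, so Section 4 applies with $h\lesssim\sqrt n\,L^2$ and $\varepsilon\lesssim L^2/\sqrt n$.

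### 5.2 Bounding the Rows of $\hat P-P$

We first sharpen the bound on $\hat t$. Since $\psi(\hat t)=0$ and $h\varepsilon_{\hat t}=\varepsilon h_{\hat t}$, (16) gives
$$a^2|\hat t|\le\lambda|\gamma|+|\xi|+6\varepsilon\big(|\hat t|+\sqrt{2r}\,\|E\|\big).$$
Here $6\varepsilon\le a^2/2$ and $|\gamma|\le\sqrt m\,\|G^*\|_\infty\lesssim\sqrt m/n$. So $|\hat t|\lesssim L^3(1+\sqrt{m/n})$, and every row and column of $\hat tZ$ has norm $O(L^3)$.

Put $H=E-\hat tZ$, $D=\hat P-P$ and $D'=\hat Q-Q$. Then $\|H\|\le h$ and $\|D\|,\|D'\|\le2\varepsilon$. The equations $(M^*+H)V_{\hat t}=U_{\hat t}S_{\hat t}$ and $(I-P)M^*=0$ give
$$D=\hat P(I-P)+DP=U_{\hat t}S_{\hat t}^{-1}V_{\hat t}^\top H^\top(I-P)+DP.$$
Since $\|S_{\hat t}^{-1}\|\le2/\sigma_{\min}$, every vector $x$ satisfies
$$\sigma_{\min}\|Dx\|\lesssim\|\hat QH^\top x\|+h\|Px\|.$$
We apply this to $x=e_j$ and $x=Ee_j$. By (18) and its transposed version,
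$$\|\hat QH^\top e_j\|\le\|QE^\top e_j\|+2\varepsilon\|E\|+\|\hat tZ^\top e_j\|\lesssim L^3,$$
$$\|\hat QH^\top Ee_j\|\le\|QE^\top Ee_j\|+h\|QZ^\top Ee_j\|+2\varepsilon h\|E\|\lesssim\sqrt n\,L^4.$$
The corresponding terms $h\|Px\|$ are $O(L^2)$ and $O(\sqrt n\,L^{2.5})$. Therefore
$$\|De_j\|\lesssim\frac{L^3}{\sigma_{\min}},\qquad \|DEe_j\|\lesssim\frac{L^4}{\sqrt n},\qquad \|\hat Pe_j\|\le\|Pe_j\|+\|De_j\|\lesssim\frac1{\sqrt n}.\tag{19}$$

### 5.3 Putting it All Together

We claim that
$$\|\hat\Pi M^*\|_\infty\lesssim\frac{L^6}n,\qquad \|(\hat\Pi-\Pi^*)Z\|_\infty\lesssim\frac{L^3}n,\qquad \|(\hat\Pi-\Pi^*)E\|_\infty\lesssim\frac{L^4}n.\tag{20}$$
The first bound follows from (19), the identity $\hat\Pi M^*=DM^*D'$, and $\sigma_{\max}/\sigma_{\min}^2\lesssim1/n$. The second follows from (11), (19) and $\|Z\|\le1$.

For the third, (11) reads
$$(\Pi^*-\hat\Pi)E=DE+ED'-DE\hat Q-PED'.$$
By (19), the last two matrices have entries of order at most $(L^3/n)\,\|E\|/\sqrt n\lesssim L^3/n$. Since $D=DP+\hat PD$,
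$$|(DE)_{ij}|\le\|De_i\|\,\|PEe_j\|+\|\hat Pe_i\|\,\|DEe_j\|\lesssim L^4/n.$$
The matrix $ED'$ is handled by transposition, which proves (20).

Finally, (17) rearranges to
$$\|\hat Z\|_F^2\Big(\tau^d-\tau^*-\frac{\xi}{a^2}\Big)=\Big\langle Z,\ \hat\Pi M^*+(\hat\Pi-\Pi^*)E-\frac{\xi}{a^2}(\hat\Pi-\Pi^*)Z\Big\rangle.$$
By (20) and $|\xi|/a^2\lesssim L$, the right side is $O(\sqrt m\,L^6/n)$. Dividing by $\|\hat Z\|_F^2\gtrsim1/L$ finishes the proof. ∎

## 6. Conclusion

The analysis of FLP's estimator reduces to locating the minimum of a convex function of one variable. Assumption 1(a) makes the derivative of this function steep enough to locate its zero. Assumption 1(b) keeps the $(r+1)$-st singular value below the penalty on an interval containing that zero. The chain of inequalities (10) supplies all the perturbation estimates needed for the optimal rate.

## Appendix A. Proof of Proposition 1

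Here $Z$ is binary and is not normalized. Let $q$ be a large even integer, and set $r=q^4$, $k=q^3$, $n=2r+k$ and $\sigma=n^{-1/2}$. Then $\lambda=\Theta(L^{1.5})=o(q)$.

Let $J$ be the $k\times k$ matrix of ones, and let $S$ be an $r\times r$ diagonal matrix of signs with trace zero. With diagonal blocks of sizes $r,k,r$, take
$$M^*=\operatorname{diag}(n^3S,0,0),\qquad Z=\operatorname{diag}(I,J,I),\qquad E=\operatorname{diag}(-I,0,I),\qquad \mathcal T=0.$$
Then $\tau^*=0$, $\delta=0$ and $\kappa=1$. The left side of Assumption 1(a) is $2r$, whereas $\|Z\|_F^2=2r+k^2$. The left side of Assumption 1(b) is zero. Also $\|E\|=1=\sigma\sqrt n$, $\langle E,Z\rangle=0$ and $\sigma\sqrt n/\sigma_{\min}=n^{-3}$. So all the hypotheses hold for large $q$.

Put $\hat\tau=1-\lambda/q$ and $N=\lambda\operatorname{diag}(S,-J/k,I/q)$, and let
$$\hat M=O-\hat\tau Z-N=\operatorname{diag}\big((n^3-\lambda)S-(1+\hat\tau)I,\ -(\hat\tau-\lambda/k)J,\ 0\big).$$
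For large $q$ we have $\hat U\hat V^\top=\operatorname{diag}(S,-J/k,0)$. The residual $N$ satisfies
$$\|N\|=\lambda,\qquad \langle N,\hat M\rangle=\lambda\|\hat M\|_*,\qquad \langle N,Z\rangle=\lambda(r/q-k)=0,$$
so $(\hat M,\hat\tau)$ minimizes $g$.

Since $\hat\Pi Z=\operatorname{diag}(0,0,I)$, definition (2) gives $\tau^d=\hat\tau+\lambda k/r=1$. On the other hand, $\langle\Pi^*E,Z\rangle=r$, so the right side of (6) is $O(L^{1.5}r/k^2)=O(L^{1.5}/q^2)$, which tends to zero. ∎
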